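# Limits of scalar error propagation models for synthesizing communication plans

Claude

*Autonomous unpublished manuscript*

**Abstract.** A communication plan can be certified by propagating one scalar bound on a δ-ISS control Lyapunov function of the tracking error, with the reference input applied at silent steps. We ask for the infimum $r^*$ of the fractions of communicating steps that can be certified when the Lyapunov function, the feedback, the monotone propagation functions and the positive disturbance bound are all free.

For a stabilizable linear plant with $n$ states and $m<n$ independent inputs, a set invariance condition determines $1/r^*$ to within one. We show that $r^*>0$ whenever more than $m$ modes are strictly unstable, although the true error of a controllable plant can be kept bounded at arbitrarily small rates. For generic plants, $r^*$ is at most $1-m/n$ rounded down to the nearest number of the form $1/j$ or $1-1/j$. Equality holds once the state matrix is multiplied by a sufficiently large scalar. Under hyperbolicity and rank conditions, a positive lower bound also holds locally for control-affine plants.

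## I. Introduction

In a networked control system, each exchange between plant and controller consumes bandwidth and energy. It is therefore useful to know in advance which time steps can be left without feedback. Event-triggered and self-triggered schemes make this choice during execution [2], whereas a communication plan makes it beforehand and needs a guarantee of safety.

A common guarantee uses one Lyapunov function, which decreases when feedback is applied and may grow otherwise. This idea gives sufficient conditions under packet loss [3], [4] and denial of service [5]. Hashimoto and Dimarogonas [1] use it for reachability and safety. They bound a δ-ISS control Lyapunov function of the tracking error by a monotone scalar recursion, called the *error propagation model*, and search for a plan with few communications. Gaukler et al. [6] study related one-dimensional abstractions and observe that they are conservative in general. Schedules can also be optimized on the full linear model [7].

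The Lyapunov function is an input to the method of [1], so a poor plan can always be blamed on a poor choice of function. In this paper, we consider the following question: *how much communication can the error propagation model save with the best possible Lyapunov function?*

For stabilizable linear plants with $m<n$ independent inputs, we obtain three answers.

- The best certifiable rate satisfies $1/(P^*+1)\le r^*\le 1/P^*$, where $P^*$ is defined by a common contractive set for the powers of the state matrix $A$ (Theorem 1).
- The rate is positive if $A$ has more than $m$ eigenvalues outside the closed unit disk. If no eigenvalue lies on the unit circle, it vanishes exactly when the unstable part is fully actuated (Theorem 2).
- For generic plants, $r^*\le\varrho(n,m)$, where
$$
\varrho(n,m)=\begin{cases}1-1/\lfloor n/m\rfloor,& m\le n/2,\\ 1/\lceil n/(n-m)\rceil,& m>n/2.\end{cases}\tag{1}
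$$
Equality holds after $A$ is multiplied by any sufficiently large scalar (Theorem 3).

The number (1) is $1-m/n$ rounded down to the sequence $\ldots,\frac14,\frac13,\frac12,\frac23,\frac34,\ldots$. In the regime of equality, no function of a single norm certifies less than $1-m/n$. The rounding is gained by sublevel sets that change shape from one level to the next.

Determinant-type limitations are known for mean-square problems with random losses [8], [9], and our preliminary bound for norms is of that kind. The main results allow arbitrary sublevel sets and nonlinear propagation functions. To our knowledge, this optimization has not been studied before. The constructions use set-induced Lyapunov functions [10] and subspace recursions in the style of [11]. Rounding a monotone map up to the next point of a finite orbit is a device used by Calegari and Walker [12] for rotation numbers.

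Section II formulates the problem. Sections III and IV develop tools for lower and upper bounds, and Section V proves the main results. Section VI gives examples, and Section VII concludes.

**Notations.** $\mathbb B$ is the Euclidean unit ball. A *body* is a compact convex set with the origin in its interior. For a set $X$, $A^{-j}X$ is its preimage under $A^j$. Binary words are read from left to right, so $0^p1^q$ means $p$ zeros followed by $q$ ones.

## II. Problem formulation

### A. Plant dynamics, control strategy

Consider the plant $x_{k+1}=Ax_k+Bu_k+w_k$ with $\|w_k\|\le w_{\max}$, and a disturbance-free reference $(\hat x_k,\hat u_k)$. Put $E=\operatorname{im}B$.

**Assumption 1.** $(A,B)$ is stabilizable, and $B\in\mathbb R^{n\times m}$ has rank $m$, where $1\le m<n$.

Let $c_k=1$ if communication occurs at time $k$, and $c_k=0$ otherwise. As in [1], feedback is applied only at communication steps. Thus $u_k=\hat u_k+c_k\kappa(e_k)$, where $e_k=x_k-\hat x_k$, and
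$$
e_{k+1}=Ae_k+c_kB\kappa(e_k)+w_k.\tag{2}
$$

### B. Error propagation model

**Definition 1.** A *model* consists of $V:\mathbb R^n\to[0,\infty)$, $\kappa:\mathbb R^n\to\mathbb R^m$, a number $w_{\max}>0$, and nondecreasing functions $g_0,g_1:(0,\infty)\to(0,\infty)$, with the following properties.

- (M.1) $\underline\alpha(\|e\|)\le V(e)\le\overline\alpha(\|e\|)$ for some $\mathcal K_\infty$-functions $\underline\alpha,\overline\alpha$.
- (M.2) If $V(e)\le v$, $\|w\|\le w_{\max}$ and $c\in\{0,1\}$, then $V(Ae+cB\kappa(e)+w)\le g_c(v)$.
- (M.3) $V$ and $\kappa$ are continuous. For some $\mathcal K_\infty$-functions $\alpha,\rho,\alpha_u$ and all $e,w$, we have $\|\kappa(e)\|\le\alpha_u(\|e\|)$ and
$$V(Ae+B\kappa(e)+w)-V(e)\le-\alpha(\|e\|)+\rho(\|w\|).$$

We call $v$ a *level* and write $S(v)=\{e:V(e)\le v\}$, which is a bounded neighborhood of the origin. Taking $e=0$ and both signs of $w$ in (M.2) gives $g_c(v)\ge\underline\alpha(w_{\max})$. For a word $\omega$, the map $g_\omega$ applies the functions $g_c$ in the order of its letters.

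**Remark 1 (On the relation to [1]).** The functions $V(x,y)$ and $\kappa(x,y,u)$ of [1] may depend on the reference, but the propagation functions do not. Fixing the reference at the origin gives a model in our sense with the same $g_0,g_1$. Conversely, (M.3) makes $V(x-y)$ a δ-ISS control Lyapunov function, with continuity in place of smoothness.

A particular pair $g_0,g_1$ is derived in [1]. The guarantees there use only the propagation inequality and monotonicity, so we admit every such pair. Our lower bounds do not use (M.3).

### C. Problem formulation

**Definition 2.** A model *certifies* a schedule $c_0,c_1,\ldots$ if the sequence $\bar v_{k+1}=g_{c_k}(\bar v_k)$ is bounded for some $\bar v_0>0$. The *rate* of the schedule is $\liminf_{L\to\infty}L^{-1}\sum_{k<L}c_k$.

Boundedness is necessary for the safety test of [1] in a bounded free space.

**Problem 1.** Determine the infimum $r^*(A,B)$ of the rates of all schedules certified by some model.

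Since $w_{\max}$ is free, $r^*$ does not depend on the state coordinates.

The plant itself imposes no positive lower bound if it is controllable. Indeed, choose $\kappa(e)=-Ke$ with $A-BK$ nilpotent. Repeating $0^p1^n$ then keeps (2) bounded for every $p$. In this case, a positive $r^*$ is due entirely to the scalar certificate.

## III. Bounding the rate from below

### A. Models built on a norm

We begin with the class that contains the linear example of [1].

**Proposition 1.** Let $V$ be a $\mathcal K_\infty$-function of a norm. Suppose that the norm is quadratic and $|\det A|\ge1$, or that it is arbitrary and $|\det A|\ge n^{n/2}$. Then every certified schedule has rate at least $1-m/n$.

*Proof.* In the given norm, let $a$ be the operator norm of $A$. Let $b\le a$ be the maximum of $\operatorname{dist}(Ae,E)$ over the unit ball.

For a quadratic norm, the singular values of $A$ satisfy $\sigma_1=a$ and $\sigma_{m+1}\le b$. Hence $|\det A|\le a^mb^{n-m}$. Every norm is within a factor $\sqrt n$ of a quadratic norm [13], so in general $|\det A|\le n^{n/2}a^mb^{n-m}$. Under either hypothesis, $a^mb^{n-m}\ge1$.

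For some $\epsilon>0$, the radius $R_k$ of $S(\bar v_k)$ satisfies $R_{k+1}\ge aR_k+\epsilon$ if $c_k=0$, and $R_{k+1}\ge bR_k+\epsilon$ if $c_k=1$. If $a\le1$, then $a=b=1$ and no schedule is certified. Otherwise, after $L_0$ zeros and $L_1$ ones, the radius is at least $R_0a^{L_0-L_1m/(n-m)}$. Its boundedness gives the claim. ∎

### B. Cancelling subwords

For a general $V$, there is no fixed growth factor to work with. We use the order of the levels instead.

Suppose that $\bar v_0,\ldots,\bar v_L\le v_+$, and put $v_-=\min\{\bar v_0,\underline\alpha(w_{\max})\}$. A word *fits at* $v\in[v_-,v_+]$ if all the levels that it generates from $v$ stay in this interval.

**Lemma 1.** Let $\nu\ge2$ and $N\ge1$.

(a) Suppose that $g_{0^{\nu-1}1}(v)\ge v$ whenever $0^{\nu-1}1$ fits at $v$, and that $0^N$ fits nowhere. Then $\sum_{k<L}c_k\ge(L-N)/\nu$.

(b) Suppose that $g_{01^{\nu-1}}(v)\ge v$ whenever $01^{\nu-1}$ fits at $v$. Suppose also that no concatenation of $N$ words $01^j$ with $0\le j\le\nu-2$ fits anywhere. Then $\sum_{k<L}c_k\ge(1-1/\nu)(L-N)$.

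*Proof.* Delete an occurrence of $0^{\nu-1}1$ in case (a), or of $01^{\nu-1}$ in case (b), from $c_0\cdots c_{L-1}$. By monotonicity, the subsequent levels do not increase. They remain at least $v_-$, so the shortened word still fits at $\bar v_0$. Repeat until no occurrence remains. Let $L_0$ and $L_1$ count the zeros and ones of the original word.

In case (a), each remaining one is immediately preceded by at most $\nu-2$ zeros, and there are fewer than $N$ terminal zeros. Thus $L_0\le(\nu-1)L_1+N$.

In case (b), the remaining word is a run of ones followed by fewer than $N$ words $01^j$ with $j\le\nu-2$. Thus $L_0\le L_1/(\nu-1)+N$. ∎

Put $E_0=\{0\}$ and $E_j=E+AE+\cdots+A^{j-1}E$.

**Lemma 2.** Let $\nu\ge2$ and $\gamma>1$. Suppose that, in some norm $|\cdot|$,
$$
\max\{\operatorname{dist}(Ae,E),\ \operatorname{dist}(A^{j+1}e,E_j)\}\ge\gamma|e|\tag{3}
$$
for all $e$ and all $0\le j\le\nu-1$. Then $r^*\ge1-1/\nu$.

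*Proof.* The function $h(v)=\sup_{e\in S(v)}|e|$ is positive, finite and nondecreasing. The case $j=0$ of (3) gives $h(g_0(v))\ge\gamma h(v)$, and hence $g_0(v)>v$.

Let $1\le j\le\nu-1$ and $v'=g_{01^j}(v)$. For each $e\in S(v)$, the set $S(g_1(v))$ meets $Ae+E$, and $S(v')$ meets $A^{j+1}e+E_j$. Therefore
$$
h(\max\{g_1(v),v'\})\ge\gamma h(v).
$$
If $g_1(v)\le v$, this forces $h(v')\ge\gamma h(v)$. If $g_1(v)>v$, then $v'\ge g_1^j(v)\ge g_1(v)$, and the same conclusion follows.

Every word $01^j$ with $j\le\nu-1$ thus multiplies $h$ by at least $\gamma$. Lemma 1(b) applies with any $N$ such that $\gamma^Nh(v_-)>h(v_+)$. ∎

## IV. Constructing Lyapunov functions

### A. Interleaving silent and communicating steps

Our plans climb through a list of levels in silence and then descend through a second list by communicating. The relative order of the two lists is a design variable.

**Definition 3.** A *ladder* consists of real numbers $a_0<\cdots<a_p$ and $b_0<\cdots<b_q$, with $p,q\ge1$, $a_0=b_0$ and $a_p=b_q$. Let $\Lambda$ be the set of all these levels. The ladder is *realizable* if there are bodies $K_v$, $v\in\Lambda$, nondecreasing in $v$, such that
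$$
AK_{a_{i-1}}\subseteq\operatorname{int}K_{a_i},\qquad AK_{b_j}\subseteq\operatorname{int}K_{b_{j-1}}+E\tag{4}
$$
for $1\le i\le p$ and $1\le j\le q$.

**Lemma 3.** If a ladder is realizable, some model certifies the periodic repetition of $0^p1^q$. In particular, $r^*\le q/(p+q)$.

*Proof.* Shift the levels so that they are positive. Replace $K_v$ by $\beta^vK_v$ with $\beta>1$ close to one. This preserves (4) and puts each body in the interior of the next.

Extend the family to all $v\ge0$. Use linear Minkowski interpolation between consecutive levels, and set $K_v=(v/b_0)K_{b_0}$ for $v\le b_0$ and $K_v=(v/b_q)K_{b_q}$ for $v\ge b_q$. In each unit direction, the support function is piecewise linear in $v$, with slopes in a fixed compact subinterval of $(0,\infty)$. Consequently,
$$
V(e)=\min\{v:e\in K_v\}
$$
is Lipschitz and is bounded above and below by positive multiples of $\|e\|$. Its sublevel sets are the $K_v$, and $V(e)<v$ exactly when $e\in\operatorname{int}K_v$.

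Let $\psi(e)=\min_uV(Ae+Bu)$, which is also Lipschitz. By (4), $\psi<b_{j-1}$ on $K_{b_j}$. Hence $\psi(e)<V(e)$ whenever $b_0\le V(e)\le b_q$.

For some $\theta<1$, we have $AK_v\subseteq\theta K_v+E$ at $v=b_0$ and $v=b_q$. By scaling, this holds for all $v\le b_0$ and all $v\ge b_q$. Thus $\psi<V$ away from the origin, and $\psi\le\theta V$ wherever $V\le b_0$ or $V\ge b_q/\theta$. Compactness now gives $\epsilon>0$ such that
$$
\psi\le(1-2\epsilon)V\ \text{ everywhere},\qquad \psi+\epsilon V\le b_{j-1}\ \text{ on each }K_{b_j},\ j\ge1.
$$

For $e\ne0$, the inputs satisfying $V(Ae+Bu)<\psi(e)+\epsilon V(e)$ form a nonempty convex set. Each such input also works in a neighborhood of $e$. A partition of unity therefore gives a continuous selection $\kappa$ on $\mathbb R^n\setminus\{0\}$. Since $B$ is injective, $\|\kappa(e)\|=O(\|e\|)$, and we set $\kappa(0)=0$. For a constant $C$,
$$
V(Ae+B\kappa(e)+w)\le(1-\epsilon)V(e)+C\|w\|,
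$$
which proves (M.3).

Define $g_c(v)$ as the maximum of $V(Ae+cB\kappa(e)+w)$ over $e\in K_v$ and $\|w\|\le w_{\max}$. For small $w_{\max}$, we have $g_0(a_{i-1})<a_i$ and $g_1(b_j)<b_{j-1}$. Starting from $b_0$, each repetition of $0^p1^q$ stays at or below $b_q$ and ends below $b_0$. ∎

### B. Reducing realizability to linear algebra

For $v\in\Lambda$, define two rounded transitions:

- $s_0(v)=a_i$, where $i\ge1$ is least with $a_{i-1}\ge v$. This is undefined for $v>a_{p-1}$.
- $s_1(v)=b_{j-1}$, where $j\ge1$ is least with $b_j\ge v$.

Both are nondecreasing, and $s_0(v)>v$ where it is defined. Consider the following equations for subspaces $G_v\subseteq\mathbb R^n$:
$$
G_v=A^{-1}G_{s_0(v)}\ \cap\ A^{-1}\big(G_{s_1(v)}+E\big),\qquad v\in\Lambda.\tag{5}
$$
The first term is omitted when $s_0(v)$ is undefined.

**Lemma 4.** If the only nondecreasing solution of (5) is $G_v\equiv\mathbb R^n$, then the ladder is realizable.

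*Proof.* Iterate the right side of (5) from $G_v^0=\{0\}$. The resulting subspaces $G_v^t$ are nondecreasing in both $v$ and $t$. They stabilize at a solution, so $G_v^T\equiv\mathbb R^n$ for some $T$. Define the bodies
$$
K_v=\sum_{t=1}^T\epsilon^t\,(G_v^t\cap\mathbb B).
$$
There are only finitely many subspaces involved. Hence a constant $C$, independent of $\epsilon$, satisfies
$$
A(G_v^t\cap\mathbb B)\subseteq C\,(G_{s_c(v)}^{t-1}\cap\mathbb B)+cE
$$
for $c\in\{0,1\}$, whenever $s_c(v)$ is defined. Summing gives $AK_v\subseteq C\epsilon K_{s_c(v)}+cE$. Any $\epsilon<1/C$ yields (4). ∎

## V. Determining the certifiable rate

### A. Arbitrary stabilizable plants

**Definition 4.** Let $P^*$ be the supremum of the integers $P\ge1$ for which some body $K$ satisfies
$$
A^jK\subseteq\operatorname{int}K+E,\qquad j=1,\ldots,P.\tag{6}
$$

Stabilizability gives $P^*\ge1$. We use the convention $1/\infty=0$.

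**Theorem 1.** Under Assumption 1,
$$
\frac1{P^*+1}\le r^*\le\frac1{P^*}.
$$

*Proof.* For the upper bound, let $K$ satisfy (6). The case $P=1$ is covered by a quadratic Lyapunov function and communication at every step. For $P\ge2$, take $a_i=i$ for $0\le i\le P-1$, together with $b_0=0$ and $b_1=P-1$. The bodies
$$
K_i=\beta^i\operatorname{conv}\bigcup_{j=0}^iA^jK
$$
realize this ladder when $\beta>1$ is close to one. Lemma 3 gives $r^*\le1/P$.

For the lower bound, suppose that $\nu=P^*+1$ is finite. Then $A$ is not Schur, since otherwise a contractive ellipsoid would satisfy (6) for all $P$. The sets $\sum_{i<N}A^iw_{\max}\mathbb B$ are therefore unbounded as $N$ grows, and they lie in $S(g_0^N(v))$. It follows that $g_0(v)>v$ for every $v$, and that $0^N$ fits nowhere for large $N$.

Suppose that $g_{0^{\nu-1}1}(v)\le v$ for some $v$. If $e\in S(v)$ and $1\le j\le\nu$, then
$$
A^{j-1}e\in S(g_0^{j-1}(v))\subseteq S(g_0^{\nu-1}(v)).
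$$
Applying a communication step to this point gives $A^je+w_{\max}\mathbb B\subseteq S(v)+E$. Let $K$ be the closed convex hull of $S(v)$. Since $K+E$ is closed and convex, we get $A^jK+w_{\max}\mathbb B\subseteq K+E$. Thus (6) holds with $P=\nu$, a contradiction.

Lemma 1(a) now gives $r^*\ge1/\nu$. ∎

The theorem shows that a scalar model can exploit long silences only if a *single* communication can undo every shorter silence, all with respect to one body.

To bound $P^*$, we use the following observation. Let $X\ne\mathbb R^n$ be $A$-invariant, and let bars denote objects induced on $\mathbb R^n/X$. If
$$
\max_{1\le j\le P}\operatorname{dist}(\bar A^jz,\bar E)>\|z\|\qquad\text{for all }z\ne0,\tag{7}
$$
then $P^*<P$. Indeed, under (6), a point of maximal norm in $\bar K$ would violate (7).

Let $X_s$ be the real spectral subspace of $A$ for the eigenvalues with $|\lambda|\le1$.

**Theorem 2.** Under Assumption 1, if $E+X_s\ne\mathbb R^n$, then $r^*>0$. This holds in particular if $A$ has more than $m$ eigenvalues with $|\lambda|>1$, counted with multiplicity. Conversely, if $E+X_s=\mathbb R^n$ and $A$ has no eigenvalue on the unit circle, then $r^*=0$.

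*Proof.* Let $X$ be the largest $A$-invariant subspace of $E+X_s$. It contains $X_s$, so all eigenvalues of $\bar A$ lie outside the closed unit disk. Moreover, $\bar E$ contains no nonzero invariant subspace. By the Cayley–Hamilton theorem, there is $c>0$ such that
$$
\max_{0\le l<n}\operatorname{dist}(\bar A^lz,\bar E)\ge c\|z\|.
$$
Choose $N\ge1$ with $c\|\bar A^Nz\|\ge2\|z\|$ for all $z$. For $P=N+n-1$, the left side of (7) is then at least $2\|z\|$. Theorem 1 gives $r^*>0$.

For the converse, write $\mathbb R^n=X_u\oplus X_s$, with $X_u$ the unstable subspace. Choose a linear map $F:X_u\to X_s$ with $z+Fz\in E$. Choose a norm $\|\cdot\|_s$ on $X_s$ in which $A$ contracts by a factor $\theta\in(0,1)$.

Modulo $E$, the vector $A^j(z+s)$ equals $A^js-FA^jz$. Given $P$, use the norm $C\|z\|+\|s\|_s$. For large $C$, this representative has norm at most $\theta(C\|z\|+\|s\|_s)$ for every $1\le j\le P$. Hence $P^*=\infty$. ∎

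**Corollary 1.** Let $(A_\Delta,B_\Delta)$ be the zero-order-hold discretization, with period $\Delta$, of a stabilizable pair $(A_c,B_c)$ with $m<n$ independent inputs. Then $r^*=O(\Delta)$ as $\Delta\to0$. If $A_c$ has more than $m$ eigenvalues with positive real part, then $r^*=\Theta(\Delta)$.

*Proof.* For small $\Delta$, the matrix $\int_0^\Delta e^{sA_c}ds$ is invertible and commutes with $A_\Delta$. A change of coordinates therefore replaces $B_\Delta$ by $B_c$.

The Lyapunov inequality for a stabilizing feedback gives $\Sigma\succ0$ such that $\xi^\top(A_c\Sigma+\Sigma A_c^\top)\xi<0$ for all nonzero $\xi\in\ker B_c^\top$. By compactness, there is $T>0$ such that, for these $\xi$,
$$
\xi^\top e^{\tau A_c}\Sigma e^{\tau A_c^\top}\xi<\xi^\top\Sigma\xi,\qquad0<\tau\le T.
$$
The ellipsoid with support function $(\xi^\top\Sigma\xi)^{1/2}$ satisfies (6) with $P=\lfloor T/\Delta\rfloor$. This proves the upper bound.

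For the lower bound, fix $\tau>0$ so small that $A_c$ is a polynomial in $e^{\tau A_c}$. The proof of Theorem 2 gives (7) for $(e^{\tau A_c},B_c)$, with some $P$ and an $A_c$-invariant $X$. By continuity, (7) persists when $\tau$ is replaced by $\Delta\lceil\tau/\Delta\rceil$ for small $\Delta$. Hence $P^*<P\lceil\tau/\Delta\rceil$. ∎

When $\operatorname{tr}A_c\ge0$, Proposition 1 keeps every quadratic model at or above $1-m/n$ for all $\Delta$. The advantage of general Lyapunov functions is then unbounded as $\Delta\to0$.

### B. Generic plants

We now determine the rate exactly for strongly unstable generic plants. Below, $\zeta=(\zeta_0,\zeta_1)$ ranges over all nonzero vectors of $\mathbb C^2$.

If $m\le n/2$, put $\nu=\lfloor n/m\rfloor\ge2$. We call $(A,B)$ *regular* if:

- (G.1) $A$ is invertible, and $[B,AB,\ldots,A^{\nu-1}B]$ has rank $\nu m$;
- (G.2) $[(\zeta_0A^{\nu+1}-\zeta_1I)B,\ AB,\ldots,A^\nu B]$ has rank $n$ for every $\zeta$.

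If $m>n/2$, put $d=n-m$ and $\nu=\lceil n/d\rceil\ge3$. Let $M=A^\top$, and let the columns of $D$ be a basis of $Q=E^\perp$. We call $(A,B)$ *regular* if:

- (G.3) $MQ+\cdots+M^\nu Q=\mathbb R^n$;
- (G.4) $[(\zeta_0I-\zeta_1M^{\nu-1})D,\ MD,\ldots,M^{\nu-2}D]$ has rank $(\nu-1)d$ for every $\zeta$.

Regularity is unchanged when $A$ is replaced by $tA$ with $t>0$.

**Lemma 5.** All pairs $(A,E)$ outside a proper algebraic subset are regular.

*Proof.* Each condition is Zariski open. For (G.2) and (G.4), this follows by eliminating $\zeta$, which ranges over a projective line. The parameter space is irreducible, so one example for each condition suffices. Use the cyclic shift $\mathbf e_i\mapsto\mathbf e_{i+1}$, with indices modulo $n$.

For (G.1) and (G.2), let $A$ be the shift and write $n=\nu m+n_0$ with $0\le n_0<m$. Let $B$ have columns $\mathbf e_{p_0},\ldots,\mathbf e_{p_{m-1}}$, where the first $n_0$ cyclic gaps between the indices equal $\nu+1$ and the others equal $\nu$. Then (G.1) holds. The columns of $AB,\ldots,A^\nu B$ give every basis vector except $\mathbf e_{p_1},\ldots,\mathbf e_{p_{n_0}}$. If $\zeta_0\ne0$, the columns $\zeta_0\mathbf e_{p_{i+1}}-\zeta_1\mathbf e_{p_i}$ with $i<n_0$ supply these successively. If $\zeta_0=0$, the columns of $B$ supply them.

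For (G.3), let $M$ be the shift, and span $Q$ by $d$ basis vectors with cyclic gaps at most $\nu$.

For (G.4), use the same $M$ and span $Q$ by the $\mathbf e_{i(\nu-1)}$ with $0\le i<d$. Since $d(\nu-1)<n$, the columns $\zeta_0\mathbf e_{i(\nu-1)}-\zeta_1\mathbf e_{(i+1)(\nu-1)}$ are independent. The other columns are distinct basis vectors outside their supports. ∎

**Theorem 3.** Let $1\le m<n$, and let $(A,B)$ be regular with $\operatorname{rank}B=m$. Then $r^*(A,B)\le\varrho(n,m)$. Moreover, $r^*(tA,B)=\varrho(n,m)$ for all sufficiently large $t$.

*Proof.* Fix an integer $R\ge1$. We construct ladders whose rates tend to $\varrho(n,m)$ as $R\to\infty$. Their realizability also shows that regular pairs are stabilizable.

**Upper bound for $m\le n/2$.** Put $q=R(\nu-1)+1$ and $b_j=j$ for $0\le j\le q$. Take
$$
a_0=0,\qquad a_i=i(\nu-1)+\tfrac12\quad(1\le i<R),\qquad a_R=q.
$$
The rate $q/(q+R)$ tends to $1-1/\nu$.

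Let $(G_v)$ be a nondecreasing solution of (5). We prove that $G_{a_i}=\mathbb R^n$ by descending induction on $i=R,\ldots,1$. Write $G=G_{a_i}$ and $j=(i-1)(\nu-1)$, so that
$$
j\le a_{i-1}<j+1,\qquad j+\nu-1<a_i\le j+\nu.
$$
By the induction hypothesis, the first term in (5) imposes no restriction at levels above $a_{i-1}$. Hence $G_l=A^{-1}(G_{l-1}+E)$ for $j<l\le j+\nu$, and
$$
G=G_{j+\nu}=Z+A^{-\nu}G_j,\qquad Z=A^{-1}E+\cdots+A^{-\nu}E.
$$
Since $s_0(j)=a_i$, equation (5) also gives $G_j\supseteq A^{-1}(G\cap E)$. Therefore
$$
G\supseteq Z+A^{-\nu-1}(G\cap E).
$$
It follows that $\zeta_0I-\zeta_1A^{-\nu-1}$ induces a map from $E/(G\cap E)$ to $\mathbb R^n/G$, after complexification. By (G.2), this map is onto for every $\zeta$. At $\zeta=(1,0)$ it is also injective, so the two spaces have equal dimension. If that dimension were positive, the determinant would vanish at some nonzero $\zeta$. Thus $G=\mathbb R^n$, and the induction is complete.

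Equation (5) at level zero now reads $G_0=A^{-1}(G_0+E)$. Hence $G_0\supseteq Z+A^{-\nu-1}E=\mathbb R^n$, and all the $G_v$ equal $\mathbb R^n$. Lemmas 3 and 4 give $r^*\le1-1/\nu$.

**Upper bound for $m>n/2$.** Put $b_j=j$ for $0\le j\le R$. Place $\nu-1$ of the levels $a_i$ in each interval $(s,s+1)$, $s=0,\ldots,R-1$. Then move the lowest of all these levels to $0$ and the highest to $R$. We have $p=R(\nu-1)-1$ and $q=R$, so the rate $R/(R\nu-1)$ tends to $1/\nu$.

Let $(G_v)$ be a nondecreasing solution of (5). We prove that $H:=G_s+E$ equals $\mathbb R^n$ by descending induction on $s=R-1,\ldots,0$.

By the induction hypothesis, the second term in (5) imposes no restriction at levels $v>s+1$. Since $s_0(v)>v$, working down from the top gives $G_v=\mathbb R^n$ at all these levels.

Let $\beta_1<\cdots<\beta_{\nu-1}$ be the levels $a_i$ assigned to $(s,s+1)$. Equation (5) gives
$$
G_{\beta_{\nu-1}}=A^{-1}H,\qquad G_{\beta_l}=A^{-1}(G_{\beta_{l+1}}\cap H)\quad(l<\nu-1).
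$$
Thus $G_{\beta_2}=\bigcap_{l=1}^{\nu-2}A^{-l}H$. Since $s_0(s)=\beta_2$ and $E\subseteq H$,
$$
H\supseteq G_s\supseteq A^{-1}(G_{\beta_2}\cap E)\supseteq A^{-(\nu-1)}H\cap\bigcap_{l=1}^{\nu-2}A^{-l}E.
$$
Taking orthogonal complements gives
$$
H^\perp\subseteq M^{\nu-1}H^\perp+Z,\qquad Z=MQ+\cdots+M^{\nu-2}Q.
$$
Note that $H^\perp\subseteq Q$. By (G.4) at $\zeta=(0,1)$, each $\xi\in H^\perp$ has a unique $T\xi\in H^\perp$ such that $\xi-M^{\nu-1}T\xi\in Z$. The map $T$ is linear. If $H^\perp\ne\{0\}$, a complex eigenvector of $T$, with eigenvalue $\lambda$, contradicts (G.4) at $\zeta=(1,\lambda)$. Thus $H=\mathbb R^n$.

After the step $s=0$, the second term in (5) imposes no restriction anywhere. Hence $G_v\equiv\mathbb R^n$, and Lemmas 3 and 4 give $r^*\le1/\nu$.

**Lower bounds.** If $m\le n/2$, condition (G.1) implies that the left side of (3) vanishes only at $e=0$. Indeed, if $Ae\in E$ and $A^j(Ae)\in E_j$ with $j\le\nu-1$, then $Ae=0$. The left side is therefore a norm. Replacing $A$ by $tA$, with $t\ge1$, leaves $E_j$ unchanged and multiplies this norm by at least $t$. For large $t$, Lemma 2 gives $r^*\ge1-1/\nu$.

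If $m>n/2$, condition (G.3) says that $\max_{1\le j\le\nu}\operatorname{dist}(A^je,E)$ is a norm. For large $t$, the matrix $tA$ thus satisfies (7) with $X=\{0\}$ and $P=\nu$. Theorem 1 gives $r^*\ge1/\nu$. ∎

For a single input, the required instability can be stated explicitly.

**Corollary 2.** Let $m=1$ and $n\ge2$. Suppose that $(A,B)$ is controllable, and that $\det(zI-A)=z^n+\chi_{n-1}z^{n-1}+\cdots+\chi_0$ satisfies
$$
|\chi_0|>1+|\chi_1|+\cdots+|\chi_{n-1}|.
$$
Then $r^*=1-1/n$.

*Proof.* The pair is regular with $\nu=n$, which gives the upper bound. In controller canonical form, $A$ maps $e=(y_0,\ldots,y_{n-1})$ to $(y_1,\ldots,y_n)$, where $y_n=-\sum_{i<n}\chi_iy_i$. The space $E_j$ is spanned by the last $j$ coordinate vectors.

Choose $\gamma>1$ with $\gamma^n+\sum_{i=1}^{n-1}|\chi_i|\gamma^i\le|\chi_0|$, and put $|e|=\max_{i<n}\gamma^{-i}|y_i|$. Let $|e|=1$. If $|y_i|=\gamma^i$ for some $1\le i<n$, then $\operatorname{dist}(Ae,E)\ge\gamma$.

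Otherwise $|y_0|=1$, and so $|y_n|\ge\gamma^n$. For $j\le n-1$, the entry $y_n$ occupies position $n-1-j$ of $A^{j+1}e$, which adding a vector of $E_j$ cannot change. Thus (3) holds, and Lemma 2 applies. ∎

### C. Nonlinear plants

Consider $x_{k+1}=f(x_k)+B(x_k)u_k+w_k$, where $f$ is $C^1$, $B(\cdot)$ is continuous and $f(0)=0$. For the reference at the origin, replace the successor in (M.2) by $f(x)+cB(x)\kappa(x)+w$.

Assume that $A=Df(0)$ is invertible and hyperbolic, with unstable subspace $X_u\ne\{0\}$. Let $A_u$ and $B_u$ be the unstable components of $A$ and $B(0)$.

**Theorem 4.** Suppose that $B_u$ is injective and that its range contains no nonzero $A_u$-invariant subspace. Then there are $\delta>0$ and an integer $\nu$, depending only on the plant, with the following property. For any model satisfying (M.1) and (M.2), every schedule with $S(\bar v_k)\subseteq\delta\mathbb B$ for all $k$ has rate at least $1/\nu$.

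The proof is given in the Appendix.

**Remark 2 (On finite horizons and online planning).** The lower bounds on $r^*$ come from Lemma 1. They therefore hold at every horizon, up to an additive constant that depends on the model and the range of levels. They also apply to the offline symbolic plans of [1], whose levels dominate $\bar v_k$. The online algorithm of [1] resets its level from measurements, so it may use fewer communications along a particular trajectory.

## VI. Illustrative examples

### A. Linear case

Consider
$$
A=\begin{pmatrix}0&1\\-1.01&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix}.
$$
Corollary 2 gives $r^*=1/2$. No scalar model certifies any finite error bound at a rate below 50%, however small the disturbance.

Now apply deadbeat feedback and repeat $0^{98}1^2$, starting from $e_0=0$. At most 101 past disturbances affect the current error, and each is amplified by at most $1.01^{49}$. The true error therefore stays below $165\,w_{\max}$ at a rate of 2%.

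The sampled double integrator behaves differently. Since $\det A=1$, every quadratic model needs a rate of at least $1/2$. On the other hand, its discretizations for different periods are equivalent under a change of coordinates. Corollary 1 therefore gives $r^*=0$.

Table I compares Proposition 1 and Theorem 3.

**Table I.** Rates for a regular pair after $A$ is multiplied by a sufficiently large scalar.

| $(n,m)$ | $(4,1)$ | $(5,2)$ | $(8,3)$ | $(5,3)$ | $(7,4)$ |
|---|---|---|---|---|---|
| Lower bound for every norm | $3/4$ | $3/5$ | $5/8$ | $2/5$ | $3/7$ |
| Infimum over all models | $3/4$ | $1/2$ | $1/2$ | $1/3$ | $1/3$ |

### B. Nonlinear case

Theorem 4 applies to every single-input control-affine plant whose linearization is invertible, hyperbolic and controllable, with at least two unstable modes. One example is
$$
x_1^+=x_2+w_1,\qquad x_2^+=-1.01\sin x_1+u+w_2.
$$

The pendulum of [1] falls on the other side of the dichotomy. Its linearization at the origin has eigenvalues approximately $1.038$ and $0.362$, and the unstable mode is actuated. Theorem 2 gives $r^*=0$ for that linearization.

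## VII. Conclusion and future work

We have optimized the error propagation model over all Lyapunov functions, feedback laws and monotone propagation functions. For stabilizable linear plants with more strictly unstable modes than inputs, a positive fraction of communications remains necessary for certification. Its reciprocal is determined to within one by a set invariance condition. For sufficiently unstable generic plants, the fraction is exactly $\varrho(n,m)$.

Two questions remain open. We have not determined $r^*$ exactly for every plant. Also, the constructions may use very elongated bodies and very small disturbances, so the best rate for a prescribed disturbance bound and corridor is unknown. In practice, the lower bounds suggest propagating several Lyapunov functions [14] or correcting several inputs of each transmitted packet.

## Appendix

*Proof of Theorem 4.* Write $x=z+s$ with $z\in X_u$ and $s\in X_s$. The stable manifold theorem [15, Section 6.2] gives a locally forward invariant $C^1$ graph $z=\varphi(s)$, with $\varphi(0)=0$ and $D\varphi(0)=0$. Put $\phi(x)=z-\varphi(s)$, so that $(\phi,s)$ are local $C^1$ coordinates.

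Choose a norm on $X_u$ in which $A_u$ expands every vector by a fixed factor greater than one, and put $E_u=\operatorname{im}B_u$. As in Theorem 2, there is $\nu\ge2$ such that
$$
\max_{1\le j\le\nu}\operatorname{dist}(A_u^jz,E_u)\ge2\|z\|\qquad\text{for all }z\in X_u.\tag{8}
$$

Below, $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly and independently of the model. The function $\phi\circ f-A_u\phi$ vanishes on the graph and has zero derivative at the origin. Hence, on $\delta\mathbb B$,
$$
\|\phi(f(x))-A_u\phi(x)\|\le o(1)\|\phi(x)\|.\tag{9}
$$
If $x$ and $x^+=f(x)+B(x)u$ both lie in $\delta\mathbb B$, the mean value theorem gives
$$
\|\phi(x^+)-A_u\phi(x)-B_uu\|\le o(1)\big(\|\phi(x)\|+\|u\|\big).
$$
Since $B_u$ is injective, $\|u\|\le C(\|\phi(x)\|+\|\phi(x^+)\|)$ for small $\delta$. Therefore
$$
\operatorname{dist}(A_u\phi(x),E_u)\le(1+o(1))\|\phi(x^+)\|+o(1)\|\phi(x)\|.\tag{10}
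$$

Fix $L$, and take $v_+=\max_{k\le L}\bar v_k$. For $v\le v_+$, let $h(v)=\sup_{x\in S(v)}\|\phi(x)\|$, which is positive and nondecreasing. By (9), for small $\delta$, every silent step that fits multiplies $h$ by at least a fixed $\gamma>1$. Such steps thus increase the level. Moreover, $0^N$ fits nowhere once $\gamma^Nh(v_-)>\sup_{\delta\mathbb B}\|\phi\|$, and this $N$ is independent of $L$.

Suppose that $0^{\nu-1}1$ fits at $v$ and ends at $v'$. For $x\in S(v)$ and $1\le j\le\nu$, the point $f^{j-1}(x)$ lies in $S(g_0^{\nu-1}(v))$. Its successor under feedback therefore lies in $S(v')$. Apply (9) along the silent steps and (10) to the last step. Together with (8), this gives
$$
2\|\phi(x)\|\le(1+o(1))h(v')+o(1)\|\phi(x)\|.
$$
Taking the supremum over $x\in S(v)$ shows that $h(v')>h(v)$ for small $\delta$, and hence $v'>v$. Lemma 1(a), whose proof does not use linearity, yields $\sum_{k<L}c_k\ge(L-N)/\nu$. ∎
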